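# A short completeness proof for two fragments of a logic for conditional strategic reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Logic for Cooperating Conditional Strategic Reasoning (CCSR) can say that one coalition has a way of securing its goal that allows a second coalition to secure another. Li and Ju axiomatized its liability fragment and its ability fragment over concurrent game models with a nonempty finite set of agents. We give a much shorter proof that their two systems derive all valid formulas of the respective fragments. Each underivable formula is refuted in a finite model whose states are maximal sets of formulas with an underivable disjunction. The proof needs no normal forms, no gluing of models, and none of the well-arranged sequences previously used for the ability fragment. It also gives countermodels with at most exponentially many states and actions.

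## 1 Introduction

### 1.1 Logic for Cooperating Conditional Strategic Reasoning CCSR

Coalition Logic CL [Pau02] describes what a group of agents can ensure whatever the others do. Goranko and Ju [GJ19, GJ22] added three operators that describe what a group can ensure while another group pursues a goal of its own. One of these concerns cooperation. We write it as $\langle A,B\rangle(\phi,\psi)$ and read it as follows: *some joint action of $A$ ensures $\phi$ and can be supplemented by $B$ so as to ensure $\psi$.* The logic of this operator is CCSR.

**Example 1.** Ann and Ben simultaneously choose between the library and the café. Ann wants to be in the library, and Ben wants to meet Ann. Ben cannot ensure a meeting on his own. However, Ann has a choice that achieves her goal and that Ben can match to achieve his.

Li and Ju [LJ24a] studied two fragments of CCSR in which only atoms may be negated. The *ability fragment* has the operator above as its modality, and the *liability fragment* has its dual. They gave a sound and complete system for each.

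Their proof puts a formula into conjunctive normal form. It reduces the validity of each clause to validities of smaller modal depth, by gluing countermodels along an abstract game form, and then reverses this reduction inside the axiomatic system. The ability fragment is the harder case. It takes two successive reductions, the second producing a *well-arranged sequence* of index sets, and then a backward induction along that sequence.

**Some related work.** We know of no other proof of these two theorems. The reduction method is applied to eight coalition logics in [LJ24b].

The general tools used below are established ones. Finite canonical models are familiar from Kozen and Parikh [KP81]. Sets of formulas intended to be false appear as counter-theories in Dunn's treatment of modal logic without negation [Dun95]. Pauly [Pau02] used a canonical model for CL, by way of effectivity functions. Our two games, voting for formulas and adding numbers modulo $n$, are adapted from [LJ24a], and such devices go back to [Pau02] and [GD06]. The short derivations in Lemmas 3 and 5 also occur in [LJ24a].

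### 1.2 Our work

We prove both theorems of Li and Ju, for the same languages, models and axiomatic systems, without using any earlier completeness result.

The simplification comes from reading their rules backward. The rules that introduce a binary modal formula allow an arbitrary side disjunct. So whenever a maximal set with an underivable disjunction contains such a formula, it also contains suitable unary modal formulas, which specify how to refute it. For the unary formulas, a single existence lemma for each fragment supplies the required outcomes.

Section 2 fixes the semantics, and Section 3 outlines the proof. Section 4 contains the part common to both fragments. Sections 5 and 6 treat the liability fragment and the ability fragment, and Section 7 records some consequences.

## 2 Preliminaries

### 2.1 Concurrent game models

Fix a nonempty finite set $\mathsf{AG}$ of agents and a countable set $\mathsf{AP}$ of atoms. The letters $A,B,C$ range over *coalitions*, that is, possibly empty subsets of $\mathsf{AG}$.

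**Definition 1 (Concurrent game models).** A *model* consists of:

- nonempty sets $\mathsf{ST}$ of states and $\mathsf{AC}$ of actions;
- for each state and agent, a nonempty set of actions *available* to that agent at that state;
- an outcome $o(s,\sigma)\in\mathsf{ST}$ for each state $s$ and each *profile* $\sigma$ at $s$, where a profile assigns an available action to every agent;
- a set $\mathsf{label}(s)\subseteq\mathsf{AP}$ for each state $s$.

The outcomes that remain possible when $A$ follows $\sigma$ form the set
$$\mathsf{out}_A(s,\sigma)=\{o(s,\tau)\mid \tau\text{ is a profile at }s\text{ that agrees with }\sigma\text{ on }A\}.$$
This set contains $o(s,\sigma)$, and contains nothing else if $A=\mathsf{AG}$. Moreover,
$$\mathsf{out}_{A\cup B}(s,\sigma)\subseteq\mathsf{out}_A(s,\sigma).\tag{1}$$

These are the models of [LJ24a], presented through profiles. The available joint actions of $A$ there are the restrictions $\sigma|_A$, and the outcome set of $\sigma|_A$ is $\mathsf{out}_A(s,\sigma)$.

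### 2.2 The two fragments of CCSR

**Definition 2 (Languages).** The liability fragment $\mathsf{CCSR_{LI}}$ and the ability fragment $\mathsf{CCSR_{AB}}$ have the respective grammars
$$\phi::=\top\mid\bot\mid p\mid\neg p\mid(\phi\land\phi)\mid(\phi\lor\phi)\mid[A,B](\phi,\phi),$$
$$\phi::=\top\mid\bot\mid p\mid\neg p\mid(\phi\land\phi)\mid(\phi\lor\phi)\mid\langle A,B\rangle(\phi,\phi).$$
Formulas of the last form in either grammar are called *modal*. We abbreviate $[A,\emptyset](\phi,\bot)$ to $[A]\phi$, and $\langle A,\emptyset\rangle(\phi,\top)$ to $\langle A\rangle\phi$.

**Definition 3 (Semantics).** An atom $p$ is true at $s$ iff $p\in\mathsf{label}(s)$. The constants and connectives are classical. For modal formulas:

- $\langle A,B\rangle(\phi,\psi)$ is **true** at $s$ iff, for some profile $\sigma$ at $s$, $\phi$ is true throughout $\mathsf{out}_A(s,\sigma)$ and $\psi$ is true throughout $\mathsf{out}_{A\cup B}(s,\sigma)$;
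- $[A,B](\phi,\psi)$ is **false** at $s$ iff, for some profile $\sigma$ at $s$, $\phi$ is false throughout $\mathsf{out}_A(s,\sigma)$ and $\psi$ is false throughout $\mathsf{out}_{A\cup B}(s,\sigma)$.

We say that such a $\sigma$ *verifies* the first formula or *falsifies* the second. A formula is *valid* if it is true at all states of all models.

## 3 Our proof strategy

Both systems have as axioms the propositional tautologies of their language, and both contain the rule
$$\mathsf R_1:\quad\frac{\phi_1,\ \dots,\ \phi_n}{\psi}\qquad\text{if }(\phi_1\land\dots\land\phi_n)\to\psi\text{ is a propositional tautology.}$$
Their modal rules are listed in Sections 5 and 6. We use $\mathsf R_1$ silently to rearrange disjunctions and to insert or delete a disjunct $\bot$, but never inside a modality. The empty disjunction is $\bot$.

Given an underivable formula, we build a model whose states are sets of formulas, with membership intended to imply falsity. First, we show that these sets are closed under backward application of the rules. Second, for each fragment, we prove an existence lemma for outcome states. Third, we arrange these states into a game.

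## 4 Refutation sets and canonical models

Fix either fragment, write $\vdash$ for derivability in its system, and fix a formula $\phi_0$ with $\nvdash\phi_0$. Each modal formula has two *companions*:

| Formula | Companions |
|---|---|
| $[A,B](\phi,\psi)$ | $[A]\phi$ and $[A\cup B](\phi\lor\psi)$ |
| $\langle A,B\rangle(\phi,\psi)$ | $\langle\emptyset\rangle\phi$ and $\langle A\cup B\rangle(\phi\land\psi)$ |

Let $\mathsf{Sub}$ be the set of subformulas of $\phi_0$. Let $\Sigma$ consist of $\mathsf{Sub}$, the companions of the modal members of $\mathsf{Sub}$, and all subformulas of these companions. We do not iterate the addition of companions. Thus $\Sigma$ is finite and closed under subformulas.

**Definition 4 (Refutation sets).** A *refutation set* is a subset $\Delta$ of $\Sigma$ that is maximal subject to $\nvdash\bigvee\Delta$.

Since $\Sigma$ is finite, every subset of $\Sigma$ with an underivable disjunction extends to a refutation set. In particular, some refutation set contains $\phi_0$.

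**Lemma 1 (Backward closure).** *Let $\Delta$ be a refutation set.*

*(a) Let $\theta\in\Delta$ and $\theta_1,\dots,\theta_k\in\Sigma$. Suppose that, for every $\chi$, the rules lead from $\theta_1\lor\chi,\dots,\theta_k\lor\chi$ to $\theta\lor\chi$. Then some $\theta_i$ is in $\Delta$.*

*(b) If $\phi\lor\psi\in\Delta$, then both $\phi$ and $\psi$ are in $\Delta$. If $\phi\land\psi\in\Delta$, then at least one of them is.*

*Proof.* If no $\theta_i$ is in $\Delta$, maximality gives $\vdash\theta_i\lor\bigvee\Delta$ for every $i$. Hence $\vdash\theta\lor\bigvee\Delta$. As $\theta\in\Delta$, we get $\vdash\bigvee\Delta$, a contradiction. This proves (a), and (b) follows from (a) by $\mathsf R_1$. ∎

**Definition 5 (Coherent canonical models).** A model is *canonical* if its states are the refutation sets, every action is always available to every agent, and $\mathsf{label}(\Delta)=\{p\mid\neg p\in\Delta\}$. It is *coherent* if every state $\Delta$ meets the condition for the fragment in question:

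- **(LI)** If $[A,B](\phi,\psi)\in\Delta\cap\mathsf{Sub}$, then for some profile $\sigma$, every state in $\mathsf{out}_A(\Delta,\sigma)$ contains $\phi$ and every state in $\mathsf{out}_{A\cup B}(\Delta,\sigma)$ contains $\psi$.
- **(AB)** If $\langle A,B\rangle(\phi,\psi)\in\Delta\cap\mathsf{Sub}$, then for every profile $\sigma$, some state in $\mathsf{out}_A(\Delta,\sigma)$ contains $\phi$ or some state in $\mathsf{out}_{A\cup B}(\Delta,\sigma)$ contains $\psi$.

**Lemma 2 (Falsity).** *In a coherent canonical model, every $\theta\in\Delta\cap\mathsf{Sub}$ is false at the state $\Delta$. In particular, $\phi_0$ is false at some state.*

*Proof.* We use induction on $\theta$, for all $\Delta$ at once. Since $\bigvee\Delta$ is not a tautology, $\Delta$ does not contain $\top$ and does not contain both $p$ and $\neg p$. With the definition of $\mathsf{label}$, this settles constants and literals. Lemma 1(b) settles $\land$ and $\lor$.

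For modal $\theta$, the inductive hypothesis says that each argument of $\theta$ is false at all states containing it. So (LI) or (AB) gives exactly the condition in Definition 3 for $\theta$ to be false. ∎

## 5 Completeness of the liability fragment of CCSR

**Definition 6 (The system for $\mathsf{CCSR_{LI}}$ [LJ24a]).** Add the following rules to the tautologies and $\mathsf R_1$:
$$\mathsf R_2:\ \frac{\phi}{[A]\phi}\qquad\qquad \mathsf R_3:\ \frac{[A\cup B](\phi\lor\psi)\lor\chi}{[A]\phi\lor[B]\psi\lor\chi}\quad\text{if }A\cap B=\emptyset$$
$$\mathsf R_4:\ \frac{[A]\phi\lor\chi}{[A,B](\phi,\psi)\lor\chi}\qquad\qquad \mathsf R_5:\ \frac{[A\cup B](\phi\lor\psi)\lor\chi}{[A,B](\phi,\psi)\lor\chi}$$

**Theorem 1 (Soundness of $\mathsf{CCSR_{LI}}$).** *Every formula derivable in this system is valid.*

*Proof.* The axioms and $\mathsf R_1$ are clear, and $\mathsf R_2$ preserves validity because outcome sets are nonempty. For $\mathsf R_3$, let $\sigma$ falsify $[A]\phi$ and $\sigma'$ falsify $[B]\psi$ at the same state. By (1), the profile that follows $\sigma$ on $A$ and $\sigma'$ elsewhere falsifies $[A\cup B](\phi\lor\psi)$. For $\mathsf R_4$ and $\mathsf R_5$, a profile that falsifies $[A,B](\phi,\psi)$ falsifies both companions, again by (1). ∎

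### 5.1 Existence lemma for $\mathsf{CCSR_{LI}}$

We now apply Section 4 to this system and an arbitrary underivable $\phi_0$.

**Lemma 3 (Existence for $\mathsf{CCSR_{LI}}$).** *Let a refutation set $\Delta$ contain $[C_1]\theta_1,\dots,[C_k]\theta_k$, where $C_i\cap C_j=\emptyset$ for $i\ne j$. Then some refutation set contains $\theta_1,\dots,\theta_k$.*

*Proof.* If $k=0$, take $\Delta$. Otherwise, since all $\theta_i$ lie in $\Sigma$, it is enough to show that $\eta=\theta_1\lor(\theta_2\lor(\dots\lor\theta_k))$ is underivable. If $\vdash\eta$, then $\mathsf R_2$ gives $\vdash[C_1\cup\dots\cup C_k]\eta$. Applying $\mathsf R_3$ a total of $k-1$ times gives $\vdash[C_1]\theta_1\lor\dots\lor[C_k]\theta_k$. Hence $\vdash\bigvee\Delta$, a contradiction. ∎

### 5.2 Completeness of $\mathsf{CCSR_{LI}}$ by voting

**Lemma 4 (Coherence for $\mathsf{CCSR_{LI}}$).** *Some canonical model satisfies (LI).*

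*Proof.* Let $\mathsf{AC}=\mathsf{Sub}$. To define $o(\Delta,\tau)$, say that $C$ *votes for* $\alpha$ if $\tau(a)=\alpha$ for all $a\in C$. For each $\alpha=[A,B](\phi,\psi)$ in $\Delta\cap\mathsf{Sub}$, select

- $[A\cup B](\phi\lor\psi)$, if $A\cup B$ votes for $\alpha$;
- $[A]\phi$, if $A$ votes for $\alpha$ but $A\cup B$ does not;
- nothing, otherwise.

The selected formulas $[C_i]\theta_i$ are in $\Delta$, by Lemma 1(a) with $\mathsf R_5$ and $\mathsf R_4$. Their coalitions are pairwise disjoint, since each agent plays only one action. By Lemma 3, we can choose $o(\Delta,\tau)$ to contain all the $\theta_i$.

To check (LI) for $\alpha=[A,B](\phi,\psi)\in\Delta\cap\mathsf{Sub}$, let $\sigma$ be the profile in which everyone plays $\alpha$. If $\tau$ agrees with $\sigma$ on $A\cup B$, then $o(\Delta,\tau)$ contains $\phi\lor\psi$, and so contains $\phi$ and $\psi$ by Lemma 1(b). If $\tau$ agrees with $\sigma$ on $A$ but not on $A\cup B$, then $o(\Delta,\tau)$ contains $\phi$. ∎

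**Theorem 2 (Completeness of $\mathsf{CCSR_{LI}}$).** *The system of Definition 6 derives every valid formula of $\mathsf{CCSR_{LI}}$.*

*Proof.* By Lemmas 4 and 2, an underivable formula is false at some state of some model. ∎

## 6 Completeness of the ability fragment of CCSR

**Definition 7 (The system for $\mathsf{CCSR_{AB}}$ [LJ24a]).** Add the following rules to the tautologies and $\mathsf R_1$:
$$\mathsf R_2:\ \frac{\phi}{\langle A\rangle\phi}\qquad\qquad \mathsf R_3:\ \frac{\langle A\rangle(\phi\lor\psi)\lor\chi}{\langle A\rangle\phi\lor\langle\mathsf{AG}\rangle\psi\lor\chi}$$
$$\mathsf R_4:\ \frac{\langle A\rangle(\phi\land\psi)\lor\chi}{\langle A,B\rangle(\phi,\psi)\lor\chi}\qquad\qquad \mathsf R_5:\ \frac{\big(\langle A\cup B\rangle(\phi\land\psi)\land\langle\emptyset\rangle\phi\big)\lor\chi}{\langle A,B\rangle(\phi,\psi)\lor\chi}$$

**Theorem 3 (Soundness of $\mathsf{CCSR_{AB}}$).** *Every formula derivable in this system is valid.*

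*Proof.* The axioms and $\mathsf R_1$ are clear, and $\mathsf R_2$ preserves validity because every state has a profile. For $\mathsf R_3$, suppose $\sigma$ verifies $\langle A\rangle(\phi\lor\psi)$ but not $\langle A\rangle\phi$ at $s$. Then $\psi$ is true at some $o(s,\tau)$, so $\tau$ verifies $\langle\mathsf{AG}\rangle\psi$.

For $\mathsf R_4$, a profile that verifies $\langle A\rangle(\phi\land\psi)$ verifies $\langle A,B\rangle(\phi,\psi)$, by (1). For $\mathsf R_5$, if $\langle\emptyset\rangle\phi$ is true at $s$, then $\phi$ is true at every outcome from $s$. So a profile that verifies $\langle A\cup B\rangle(\phi\land\psi)$ verifies $\langle A,B\rangle(\phi,\psi)$. ∎

### 6.1 Existence lemma for $\mathsf{CCSR_{AB}}$

We apply Section 4 to this system and an arbitrary underivable $\phi_0$.

**Definition 8 (Successors).** A *successor* of a refutation set $\Delta$ is a refutation set that contains every $\theta$ with $\langle\mathsf{AG}\rangle\theta\in\Delta$.

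**Lemma 5 (Existence for $\mathsf{CCSR_{AB}}$).** *Let $\Delta$ be a refutation set. If $\langle C\rangle\theta\in\Delta$, then some successor of $\Delta$ contains $\theta$. In any case, $\Delta$ has a successor.*

*Proof.* Let $\theta_1,\dots,\theta_k$ be all the formulas with $\langle\mathsf{AG}\rangle\theta_i\in\Delta$. For the first claim, since $\theta$ and all $\theta_i$ lie in $\Sigma$, it is enough to show that $\eta=((\theta\lor\theta_1)\lor\dots)\lor\theta_k$ is underivable. If $\vdash\eta$, then $\mathsf R_2$ gives $\vdash\langle C\rangle\eta$, and $k$ applications of $\mathsf R_3$ give
$$\vdash\langle C\rangle\theta\lor\langle\mathsf{AG}\rangle\theta_1\lor\dots\lor\langle\mathsf{AG}\rangle\theta_k.$$
Hence $\vdash\bigvee\Delta$, a contradiction.

For the second claim, if $k>0$, apply the first claim to $\langle\mathsf{AG}\rangle\theta_1$. If $k=0$, then $\Delta$ is its own successor. ∎

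### 6.2 Completeness of $\mathsf{CCSR_{AB}}$ by modular addition

**Lemma 6 (Coherence for $\mathsf{CCSR_{AB}}$).** *Some canonical model satisfies (AB).*

*Proof.* Let $n$ be the number of refutation sets, and let $\mathsf{AC}=\mathbb Z/n\mathbb Z$. By Lemma 5, each state $\Delta$ has between $1$ and $n$ successors. Choose a map $f_\Delta$ from $\mathsf{AC}$ onto them, and put
$$o(\Delta,\sigma)=f_\Delta\Big(\sum_{a\in\mathsf{AG}}\sigma(a)\Big).$$
Any one agent can give the sum any value by changing her action. Therefore,
$$\text{if }C\ne\mathsf{AG},\text{ then }\mathsf{out}_C(\Delta,\sigma)\text{ is the set of all successors of }\Delta.\tag{2}$$

To check (AB), let $\langle A,B\rangle(\phi,\psi)\in\Delta\cap\mathsf{Sub}$ and let $\sigma$ be any profile.

**Case 1: $\langle A\cup B\rangle(\phi\land\psi)\in\Delta$.** Some $\Gamma\in\mathsf{out}_{A\cup B}(\Delta,\sigma)$ contains $\phi\land\psi$. Indeed, if $A\cup B=\mathsf{AG}$, the successor $o(\Delta,\sigma)$ does, and otherwise Lemma 5 and (2) provide $\Gamma$. By Lemma 1(b), $\Gamma$ contains $\phi$ or $\psi$. Either suffices, since $\Gamma\in\mathsf{out}_A(\Delta,\sigma)$ by (1).

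**Case 2: $\langle A\cup B\rangle(\phi\land\psi)\notin\Delta$.** Then $A\ne\mathsf{AG}$, for otherwise $A\cup B=A$, and Lemma 1(a) with $\mathsf R_4$ would put us in Case 1. By Lemma 1(a) with $\mathsf R_1$ and $\mathsf R_5$, one of the two companions is in $\Delta$, so $\langle\emptyset\rangle\phi\in\Delta$. By Lemma 5, some successor of $\Delta$ contains $\phi$. By (2), it lies in $\mathsf{out}_A(\Delta,\sigma)$. ∎

**Theorem 4 (Completeness of $\mathsf{CCSR_{AB}}$).** *The system of Definition 7 derives every valid formula of $\mathsf{CCSR_{AB}}$.*

*Proof.* Lemmas 6 and 2 give a countermodel for every underivable formula. ∎

**Remarks.** The two cases of Lemma 6 are two ways of refuting an ability formula, and the choices made for different formulas must be compatible. In [LJ24a], this interaction is what leads to well-arranged sequences. Here, maximality of $\Delta$ has already made all the choices, and their compatibility is just the fact that $\bigvee\Delta$ is underivable.

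## 7 Concluding remarks

The construction bounds the size of countermodels. Suppose $\phi_0$ has $m$ subformulas. At most $m-1$ of them are modal, and each of those contributes two companions and one conjunction or disjunction to $\Sigma$. Allowing for the constant $\top$ or $\bot$, we get $|\Sigma|\le4m$. So an invalid formula of either fragment, being underivable by soundness, has a countermodel with at most $2^{4m}$ states and at most $2^{4m}$ actions. This also recovers the decidability noted in [LJ24a].

Li and Ju also treat the two corresponding fragments of CL, where $[A]\phi$ or $\langle A\rangle\phi$ is primitive and the rules are $\mathsf R_1$–$\mathsf R_3$. Our proof covers these too. Take $\Sigma=\mathsf{Sub}$, and drop the clauses about $\psi$ from (LI) and (AB). In Lemma 4, select $[A]\phi$ itself when $A$ votes for it. In Lemma 6, only the choice of $\Gamma$ in Case 1 is needed, with $\langle A\rangle\phi$ in place of the companion.

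We make no claim about full CCSR. The two fragments use different games, and a countermodel for the full language would have to meet both kinds of requirement at the same state.
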